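# A short proof of asymptotic normality of the Least Trimmed Squares estimator in a location-scale model with separated outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Least Trimmed Squares (LTS) estimator of location is the mean of those $h$ out of $n$ observations that have the smallest variance. Berenguer-Rico, Johansen and Nielsen study it in a model with $h$ 'good', normal observations and $n-h$ 'outliers' lying beyond their realized range. Their main result assumes that $h/n$ has a limit above $1/2$. It states that the number of misclassified observations is of smaller order than every positive power of $h$, that the standardized location estimator is asymptotically standard normal, and that the scale estimator is consistent. We give an elementary proof of about one page, based on exchanging one selected 'outlier' for one rejected 'good' observation. The argument also gives their two extensions: to non-normal errors, under moment and tail conditions, and to a majority of 'outliers', when these have i.i.d. displacements that are sufficiently spread out. For a normal majority, it shows in addition that the number of misclassified observations is bounded in probability.

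**Keywords:** Asymptotic normality, Exchange argument, Location-scale model, LTS, Outliers, Robust statistics.

## 1 Introduction

The Least Trimmed Squares (LTS) estimator of Rousseeuw (1984) guards against contamination by fitting only part of the data. Out of $n$ observations, it keeps the $h$ that give the best least squares fit and treats the rest as 'outliers'. For i.i.d. errors, the trimming cuts into the error distribution and affects the asymptotic variance (Butler, 1982; Víšek, 2006).

Berenguer-Rico, Johansen and Nielsen (2023), henceforth BJN, found a model in which LTS is maximum likelihood. It has $h$ 'good', normal errors, and all other errors fall outside the range of these. The main result of BJN, their Theorem 5.1, concerns the location-scale case with a limiting proportion of 'good' observations above one half. It shows that LTS then behaves asymptotically like least squares on the unknown 'good' sub-sample. We give a short proof of that theorem and of its two extensions, their Theorems 5.2 and 5.3. The likelihood theory is neither used nor revisited. All numbering in BJN refers to the version dated 19 September 2021.

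We know of two earlier routes to the result. BJN slide a window of $h$ order statistics away from the 'good' observations and expand the change in its variance into a leading term and four remainders. They bound these uniformly over two ranges of the shift, which meet at a random threshold. This calls for extreme and intermediate order statistics of the 'good' errors. The passage to the estimators then needs a bound on order statistics of the 'outliers'.

Berenguer-Rico and Nielsen (2025) treat regression, and Berenguer-Rico and Nielsen (2026) take that theory to cointegrated time series. The regression proof first bounds the estimator. It then shows that the misclassified proportion vanishes, improves the rate by a further comparison of residual sums of squares, and finally expands the estimator. We describe this proof from memory and have not rechecked it against the printed text. We borrow its order of argument: boundedness, selection, expansion.

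The simplification is to carry out the last two steps by comparing two observations rather than two sums of squares. Take the true location to be zero, and let $\hat\mu$ be its estimator. If LTS selects an 'outlier' $y_j$ and rejects a 'good' observation $y_i$, then $y_j$ is at least as close to $\hat\mu$ as $y_i$ is. Hence

$$|y_j|\le |y_i|+2|\hat\mu|. \tag{1.1}$$

Once $\hat\mu$ is bounded, this inequality serves twice. As a lower bound for $|y_i|$, it says that only nearly extreme 'good' observations can be rejected, and there are few of those. As an upper bound for $|y_j|$, it says that their replacements are hardly larger. Replacing a few terms of moderate size does not affect the limit theory for a mean or a variance.

The fact that LTS selects the observations nearest to its own fit is classical. It underlies the concentration step of Rousseeuw and van Driessen (1999, 2000), see also Hubert et al. (2017), and a multivariate version is used in the asymptotic theory of Butler et al. (1993). Related comparisons of selected and rejected residuals occur in the analysis of hard thresholding by Bhatia et al. (2015). Our bound for $\hat\mu$ is the overlap argument familiar from breakdown theory (Rousseeuw and Leroy, 1987, §3.4). The contribution here is to show that these two facts and a normal tail estimate suffice for the theorem of BJN.

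The estimator and the model are defined in §2 and §3. The theorems are stated in §4 and discussed in §5. Proofs are in Appendix A, where §A.1 and §A.2 contain the entire proof of the main result.

*Notation:* $\#A$ is the number of elements of a set $A$. The standard normal distribution function and density are $\Phi$ and $\varphi$.

## 2 The LTS estimator

Order the data as $y_{(1)}\le\dots\le y_{(n)}$, ranking tied values by their index. For a given $h\le n$ and for $\delta=0,\dots,n-h$, put

$$\hat\mu_\delta=\frac1h\sum_{i=1}^h y_{(\delta+i)},\qquad \hat\sigma^2_\delta=\frac1h\sum_{i=1}^h\{y_{(\delta+i)}-\hat\mu_\delta\}^2. \tag{2.1}$$

Let $\hat\delta$ be any measurable minimizer of $\hat\sigma^2_\delta$. The LTS estimators are $\hat\mu=\hat\mu_{\hat\delta}$ and $\hat\sigma^2=\hat\sigma^2_{\hat\delta}$. The observations with ranks $\hat\delta+1,\dots,\hat\delta+h$ are called *selected*, and $\hat\zeta$ is their index set. The others are *rejected*.

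Nothing is lost by searching only over consecutive ranks. For every $h$-subset $\zeta$ of $\{1,\dots,n\}$ and every $t\in\mathbb R$,

$$h\hat\sigma^2=\sum_{i\in\hat\zeta}(y_i-\hat\mu)^2\le\sum_{i\in\zeta}(y_i-t)^2. \tag{2.2}$$

Indeed, $|y_{(k)}-t|$ is first non-increasing and then non-decreasing in $k$, so its $h$ smallest values can be taken at consecutive ranks $\delta+1,\dots,\delta+h$. The right hand side of (2.2) is therefore at least $h\hat\sigma_\delta^2$ for some $\delta$.

## 3 The LTS location-scale model

The following is the model in which BJN derive their asymptotic theory.

**Model 3.1** (LTS location-scale model). *Let $y_i=\mu+\sigma\varepsilon_i$ for $i=1,\dots,n$, where $\sigma>0$, and let $\zeta_n$ be a set of $h$ indices. The 'good' errors $\varepsilon_i$, $i\in\zeta_n$, are i.i.d. with distribution function $\mathsf F$. Independently of these, the displacements $\xi_j$, $j\notin\zeta_n$, are i.i.d. with a distribution function $\mathsf G$ that is continuous at zero. The 'outlier' errors are*

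$$\varepsilon_j=(\max_{i\in\zeta_n}\varepsilon_i+\xi_j)1_{(\xi_j>0)}+(\min_{i\in\zeta_n}\varepsilon_i+\xi_j)1_{(\xi_j<0)}. \tag{3.1}$$

Except in §4.3.2, we use (3.1) only through the *separation* property that, almost surely,

$$\varepsilon_j\notin[\min_{i\in\zeta_n}\varepsilon_i,\ \max_{i\in\zeta_n}\varepsilon_i]\qquad\text{for all } j\notin\zeta_n. \tag{3.2}$$

Let $\delta_n$ count the 'outliers' below this interval. The 'good' observations then have ranks $\delta_n+1,\dots,\delta_n+h$. Thus, $\hat\mu_{\delta_n}$ and $\hat\sigma^2_{\delta_n}$ are their mean and variance.

## 4 Asymptotic theory for the location-scale model

### 4.1 Sequence of data generating processes

Let $n\to\infty$ with $h=h_n$ deterministic and

$$h/n\to\lambda,\qquad 0<\lambda\le1. \tag{4.1}$$

We keep $\mu,\sigma,\mathsf F,\mathsf G$ fixed. Three summaries of the 'good' errors will be used:

$$m_n=\min\{\max_{i\in\zeta_n}\varepsilon_i,\,-\min_{i\in\zeta_n}\varepsilon_i\},\qquad M_n=\max_{i\in\zeta_n}|\varepsilon_i|,\qquad N_n(x)=\#\{i\in\zeta_n:|\varepsilon_i|>x\}. \tag{4.2}$$

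By separation, every 'outlier' has $|\varepsilon_j|>m_n$.

### 4.2 The main result

**Theorem 4.1.** *In the sequence of models of §4.1, let $\mathsf F=\Phi$ and $\lambda>1/2$. The 'outlier' errors may follow (3.1) or be any other random variables satisfying (3.2). Then, for every $\eta>0$,*

$$\hat\delta=\delta_n+\mathrm o_{\mathsf P}(h^\eta),\qquad h^{1/2}(\hat\mu-\mu)/\sigma\xrightarrow{\mathsf D}\mathsf N(0,1),\qquad\hat\sigma^2\xrightarrow{\mathsf P}\sigma^2. \tag{4.3}$$

*Moreover, $\hat\mu-\hat\mu_{\delta_n}$ and $\hat\sigma^2-\hat\sigma^2_{\delta_n}$ are $\mathrm o_{\mathsf P}(h^{\eta-1})$.*

Theorem 5.1 of BJN is the statement (4.3) for $1/2<\lambda<1$ and 'outliers' following (3.1). Since the proof uses only separation, the 'outliers' may be placed by an adversary who has seen the 'good' data.

### 4.3 Extensions of the main result

#### 4.3.1 Non-normal errors

Normality serves to show that the 'good' errors are not too large and that few of them come close to $m_n$ or exceed it. These properties can be assumed directly.

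**Assumption 4.1.** *The 'good' errors satisfy*

*(i) $\mathsf E\varepsilon_i=0$ and $\mathsf E\varepsilon_i^2=1$;*

*(ii) $\mathsf E|\varepsilon_i|^q<\infty$ for some $q>2$;*

*(iii) $N_n(m_n-K)=\mathrm o_{\mathsf P}(h^\eta)$ for all fixed $K,\eta>0$.*

**Example 4.1.** Assumption 5.1 of BJN implies Assumption 4.1. Write $e_1\le\dots\le e_h$ for the ordered 'good' errors. Besides (i) and (ii), BJN require that

- the support of $\mathsf F$ is unbounded in both directions;
- $e_1/e_h\to-1$ in probability;
- for each $0<\eta<1$ there is a $C_\eta<1$ such that $e_k/e_1$ and $e_{h-k}/e_h$ are at most $C_\eta+\mathrm o_{\mathsf P}(1)$, where $k=\lfloor h^\eta\rfloor$.

By the first two conditions, $e_h$ and $-e_1$ diverge to infinity in probability, and the ratio of $m_n-K$ to either of them tends to one. The third condition then gives $-e_k\le m_n-K$ and $e_{h-k}\le m_n-K$ with probability tending to one. In that event $N_n(m_n-K)\le2h^\eta$. As $\eta$ is arbitrary, (iii) follows.

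**Example 4.2.** The $t_d$ distribution with $d>2$, scaled to unit variance, also satisfies Assumption 4.1. Here $1-\mathsf F(x)\sim cx^{-d}$ for some $c>0$, which gives (ii). For (iii), put $x_n=h^{1/d}/\log h$. Then $\mathsf P(m_n\le2x_n)\le2\exp[-h\{1-\mathsf F(2x_n)\}]\to0$, while $2x_n-K\ge x_n$ for large $n$ and $\mathsf EN_n(x_n)=\mathrm O\{(\log h)^d\}$.

**Theorem 4.2.** *In the sequence of models of §4.1, let $\lambda>1/2$ and let Assumption 4.1 hold. The 'outlier' errors may be any random variables satisfying (3.2). Then (4.3) holds for every $\eta>0$.*

By Example 4.1, this contains Theorem 5.2 of BJN. As we recall it, the theory of Berenguer-Rico and Nielsen (2025) also allows general 'outliers' and some $t$ distributions, so we claim no priority for those features.

#### 4.3.2 More 'outliers' than 'good' observations

When $\lambda\le1/2$, a tight cluster of 'outliers' may have a smaller variance than the 'good' observations. To rule this out, we return to the construction (3.1). With $\rho=\mathsf G(0)$, the numbers of left and right 'outliers', divided by $h$, converge in probability to

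$$\underline\omega=\rho(1-\lambda)/\lambda,\qquad\overline\omega=(1-\rho)(1-\lambda)/\lambda.$$

Let $\underline{\mathsf Q}$ be the quantile function of $-\xi_j$ given $\xi_j<0$, and $\overline{\mathsf Q}$ that of $\xi_j$ given $\xi_j>0$, whenever these events have positive probability. For a quantile function $\mathsf Q$ and $\omega\ge1$, define

$$v(\mathsf Q,\omega)=\inf_{0\le a\le1-1/\omega}\ \frac{\omega^2}2\int_a^{a+1/\omega}\!\!\int_a^{a+1/\omega}\{\mathsf Q(u)-\mathsf Q(t)\}^2\,du\,dt. \tag{4.4}$$

The expression under the infimum is the variance, possibly infinite, of $\mathsf Q(U)$ for $U$ uniform on $(a,a+1/\omega)$.

**Assumption 4.2.** *If $\overline\omega\ge1$, then $v(\overline{\mathsf Q},\overline\omega)>1$. If $\underline\omega\ge1$, then $v(\underline{\mathsf Q},\underline\omega)>1$.*

**Theorem 4.3.** *In the sequence of models of §4.1, with 'outliers' following (3.1), let $0<\lambda<1$ and let Assumptions 4.1 and 4.2 hold. Then (4.3) holds for every $\eta>0$.*

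If $X$ has a continuous distribution function $\mathsf H$ with quantile function $\mathsf Q$, then the variance in (4.4) equals $\mathsf{Var}\{X\mid a\le\mathsf H(X)\le a+1/\omega\}$. Thus, Assumption 4.2 is the variance condition in Assumption 5.2 of BJN, and Theorem 4.3 contains their Theorem 5.3. On any side where that condition applies, BJN also require more than four moments and a differentiable density subject to regularity conditions. These requirements are not needed here.

#### 4.3.3 The number of misclassified observations

Theorem 4.1 shows that the term $2|\hat\mu|$ in (1.1) is of order $h^{-1/2}$. Using the inequality once more sharpens the result for $\hat\delta$.

**Theorem 4.4.** *Under the conditions of Theorem 4.1, for every integer $k\ge1$,*

$$\limsup_{n\to\infty}\mathsf P(|\hat\delta-\delta_n|>k)\le2^{-k}.$$

*In particular, $\hat\delta=\delta_n+\mathrm O_{\mathsf P}(1)$.*

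## 5 Discussion

*What the proof needs.* The selected set is compared with just two kinds of competitor: the true set $\zeta_n$, and sets that differ from $\hat\zeta$ in one element. The objective function is never expanded, and there are no bounds to be made uniform over shifts or subsets. For Theorem 4.1, the probabilistic input is a normal tail estimate, Markov's inequality, the Law of Large Numbers and the Central Limit Theorem.

*The role of the majority.* The condition $\lambda>1/2$ is used only to make the selected set share a positive fraction of its elements with $\zeta_n$. Assumption 4.2 has the same purpose. Since this needs only a lower bound on a variance, Fatou's lemma can replace the quantile process theory in §B.3 and §B.4 of BJN.

*Regression.* The exchange inequality remains valid with regressors, but $2|\hat\mu|$ in (1.1) becomes a sum of two errors in fitted values. These can be large at leverage points. We therefore make no claim to recover the regression theorems of Berenguer-Rico and Nielsen (2025, 2026).

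## A Proofs of the asymptotic results

By equivariance, we take $\mu=0$ and $\sigma=1$, so that $y_i=\varepsilon_i$. Let $s$ be the number of rejected 'good' observations. Since $\zeta_n$ and $\hat\zeta$ both correspond to $h$ consecutive ranks,

$$s=\#(\zeta_n\setminus\hat\zeta)=\#(\hat\zeta\setminus\zeta_n)=\min(|\hat\delta-\delta_n|,\,h). \tag{A.1}$$

### A.1 A finite sample lemma

**Lemma A.1.** *Every sample satisfying (3.2) has*

*(a) $(h-s)\hat\mu^2\le4\sum_{i\in\zeta_n}\varepsilon_i^2$;*

*(b) $s\le N_n(m_n-2|\hat\mu|)$;*

*(c) $|\sum_{i\in\hat\zeta}\varepsilon_i^p-\sum_{i\in\zeta_n}\varepsilon_i^p|\le2s(M_n+2|\hat\mu|)^p$ for $p=1,2$.*

*Proof.* (a) Sum the inequality $\hat\mu^2\le2(\varepsilon_i-\hat\mu)^2+2\varepsilon_i^2$ over the $h-s$ indices in $\hat\zeta\cap\zeta_n$. Then use $\sum_{i\in\hat\zeta}(\varepsilon_i-\hat\mu)^2\le\sum_{i\in\zeta_n}\varepsilon_i^2$, which is (2.2) with $\zeta=\zeta_n$ and $t=0$.

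(b), (c) Both are trivial if $s=0$. Otherwise, take any $i\in\zeta_n\setminus\hat\zeta$ and $j\in\hat\zeta\setminus\zeta_n$. Apply (2.2) with $t=\hat\mu$ to the set obtained from $\hat\zeta$ by exchanging $j$ for $i$. This gives $|\varepsilon_j-\hat\mu|\le|\varepsilon_i-\hat\mu|$. Together with separation, we get

$$m_n<|\varepsilon_j|\le|\varepsilon_i|+2|\hat\mu|\le M_n+2|\hat\mu|. \tag{A.2}$$

Thus, each of the $s$ rejected 'good' errors has $|\varepsilon_i|>m_n-2|\hat\mu|$, which is (b). In (c), the common terms cancel and $2s$ terms remain. By (A.2), each is at most $(M_n+2|\hat\mu|)^p$ in absolute value. $\square$

### A.2 Normal errors

*Proof of Theorem 4.1.*

1. *Boundedness.* There are only $n-h$ 'outliers', so $(h-s)/h\ge2-n/h\to2-1/\lambda>0$. Lemma A.1(a) and the Law of Large Numbers give $\hat\mu=\mathrm O_{\mathsf P}(1)$.

2. *Selection.* Put $b_n=(2\log h)^{1/2}$. The bounds $\varphi(x+1)\le1-\Phi(x)\le\exp(-x^2/2)$ for $x\ge0$ show that, for fixed $c>0$,

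$$h\{1-\Phi(cb_n)\}=h^{1-c^2+\mathrm o(1)}. \tag{A.3}$$

Given $\eta>0$, choose $0<c<d<1$ with $1-c^2<\eta$. By (A.3),

$$\mathsf P(m_n\le db_n)\le2\{\Phi(db_n)\}^h\le2\exp\{-h^{1-d^2+\mathrm o(1)}\}\to0.$$

As $(d-c)b_n\to\infty$ and $\hat\mu=\mathrm O_{\mathsf P}(1)$, we have $m_n-2|\hat\mu|\ge cb_n$ with probability tending to one. In that event, $s\le N_n(cb_n)$ by Lemma A.1(b). Since $\mathsf EN_n(cb_n)=2h^{1-c^2+\mathrm o(1)}=\mathrm o(h^\eta)$, Markov's inequality gives $s=\mathrm o_{\mathsf P}(h^\eta)$. This holds for every $\eta>0$. In particular, $\mathsf P(s<h)\to1$, so (A.1) gives $\hat\delta-\delta_n=\mathrm o_{\mathsf P}(h^\eta)$.

3. *Expansion.* By (A.3), $\mathsf P(M_n>2b_n)\le\mathsf EN_n(2b_n)\to0$. Thus $M_n+2|\hat\mu|=\mathrm O_{\mathsf P}(b_n)$, and the bound in Lemma A.1(c) is $\mathrm o_{\mathsf P}(h^\eta)$ for every $\eta>0$. Now,

$$\hat\mu-\hat\mu_{\delta_n}=\frac1h\Big(\sum_{i\in\hat\zeta}\varepsilon_i-\sum_{i\in\zeta_n}\varepsilon_i\Big),\qquad
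\hat\sigma^2-\hat\sigma^2_{\delta_n}=\frac1h\Big(\sum_{i\in\hat\zeta}\varepsilon_i^2-\sum_{i\in\zeta_n}\varepsilon_i^2\Big)-(\hat\mu-\hat\mu_{\delta_n})(\hat\mu+\hat\mu_{\delta_n}). \tag{A.4}$$

As $\hat\mu+\hat\mu_{\delta_n}=\mathrm O_{\mathsf P}(1)$, both differences are $\mathrm o_{\mathsf P}(h^{\eta-1})$. Finally, $\hat\mu_{\delta_n}$ and $\hat\sigma^2_{\delta_n}$ are the mean and variance of the $h$ i.i.d. 'good' errors. Hence $h^{1/2}\hat\mu_{\delta_n}\to\mathsf N(0,1)$ in distribution and $\hat\sigma^2_{\delta_n}\to1$ in probability, and (4.3) follows. $\square$

### A.3 Non-normal errors

*Proof of Theorem 4.2.* Step 1 above is unchanged, so $\hat\mu=\mathrm O_{\mathsf P}(1)$. The condition $\lambda>1/2$ is not used again.

By Lemma A.1(b), for any $\epsilon,\eta,K>0$,

$$\mathsf P(s>\epsilon h^\eta)\le\mathsf P(2|\hat\mu|>K)+\mathsf P\{N_n(m_n-K)>\epsilon h^\eta\}.$$

Let $n\to\infty$, using Assumption 4.1(iii), and then let $K\to\infty$. This gives $s=\mathrm o_{\mathsf P}(h^\eta)$ for every $\eta>0$. As before, (A.1) gives the same for $\hat\delta-\delta_n$.

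By Assumption 4.1(ii), $M_n^q\le\sum_{i\in\zeta_n}|\varepsilon_i|^q=\mathrm O_{\mathsf P}(h)$. Taking $\eta=1/2-1/q$ shows that the bound in Lemma A.1(c) is $\mathrm o_{\mathsf P}(h^{p/2})$ for $p=1,2$. By (A.4), $h^{1/2}(\hat\mu-\hat\mu_{\delta_n})$ and $\hat\sigma^2-\hat\sigma^2_{\delta_n}$ are $\mathrm o_{\mathsf P}(1)$. The Central Limit Theorem and the Law of Large Numbers for the 'good' errors complete the proof. $\square$

### A.4 More 'outliers' than 'good' observations

We use one standard fact. If distribution functions converge weakly, then their quantile functions converge at every continuity point of the limiting quantile function, and hence almost everywhere on $(0,1)$ (van der Vaart, 1998, Lemma 21.2).

*Proof of Theorem 4.3.* By the proof of Theorem 4.2, it suffices to show that $\hat\mu=\mathrm O_{\mathsf P}(1)$. If there are several minimizers $\hat\delta$, it is enough to treat one with the largest $|\hat\mu_{\hat\delta}|$. The claim then depends only on the distribution of the ordered sample for each $n$. We may therefore take the 'good' errors and the displacements to be initial segments of two fixed, independent i.i.d. sequences.

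Let $\overline n$ be the number of right 'outliers', and let $\mathsf Q_n$ be the empirical quantile function of their displacements. The Strong Law of Large Numbers, the Glivenko–Cantelli theorem and the fact above show that, almost surely,

$$\frac1h\sum_{i\in\zeta_n}\varepsilon_i^2\to1,\qquad\frac{\overline n}h\to\overline\omega,\qquad\mathsf Q_n\to\overline{\mathsf Q}\ \text{ almost everywhere if }\overline\omega>0. \tag{A.5}$$

The corresponding statements hold for the left 'outliers'. Fix an outcome for which all of them hold. We show that $\limsup s/h<1$. Lemma A.1(a) then makes the sequence $\hat\mu$ bounded almost surely, and hence in probability.

Suppose instead that $s/h\to1$ along a subsequence. Along a further subsequence, $\hat\delta-\delta_n$ has constant sign. We take it to be positive, the other case being symmetric. The $s$ selected 'outliers' then have consecutive ranks $r+1,\dots,r+s$ among the $\overline n$ right 'outliers', for some $r=r_n\ge0$. Since $r+s\le\overline n$, we must have $\overline\omega\ge1$. Also $s/\overline n\to1/\overline\omega$. Passing to a subsequence once more, $r/\overline n\to a\in[0,1-1/\overline\omega]$.

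Write the variance in terms of pairwise differences and keep only the pairs of 'outliers'. The maximum in (3.1) cancels from these differences. With $I_n=(r/\overline n,(r+s)/\overline n]$, we get

$$\hat\sigma^2=\frac1{2h^2}\sum_{i,j\in\hat\zeta}(\varepsilon_i-\varepsilon_j)^2\ge\frac1{2h^2}\sum_{i,j\in\hat\zeta\setminus\zeta_n}(\xi_i-\xi_j)^2=\frac{\overline n^2}{2h^2}\int_{I_n}\!\int_{I_n}\{\mathsf Q_n(u)-\mathsf Q_n(t)\}^2\,du\,dt.$$

Fatou's lemma, (A.5) and Assumption 4.2 give $\liminf\hat\sigma^2\ge v(\overline{\mathsf Q},\overline\omega)>1$ along the subsequence. However, (2.2) gives $\hat\sigma^2\le h^{-1}\sum_{i\in\zeta_n}\varepsilon_i^2\to1$, a contradiction. $\square$

### A.5 The number of misclassified observations

*Proof of Theorem 4.4.* Let $h\ge k+2$ and order the absolute 'good' errors as $a_1>\dots>a_h$.

We first show that $\mathsf P(a_{k+1}-a_{k+2}>2|\hat\mu|)\to1$. Put $L(x)=-\log[2\{1-\Phi(x)\}]$. The variables $L(|\varepsilon_i|)$, $i\in\zeta_n$, are i.i.d. standard exponential. The spacing $L(a_{k+1})-L(a_{k+2})$ is therefore exponential with mean $1/(k+1)$, whatever the value of $h$ (Rényi, 1953). By Mills' ratio, $L'(x)\le C(1+x)$ for $x\ge0$ and a constant $C$. Hence

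$$a_{k+1}-a_{k+2}\ge\frac{L(a_{k+1})-L(a_{k+2})}{C(1+M_n)}.$$

The claim follows, as §A.2 shows that $M_n=\mathrm O_{\mathsf P}(b_n)$ and $\hat\mu=\mathrm O_{\mathsf P}(h^{-1/2})$.

Now consider the $k+1$ 'good' errors that are largest in absolute value. Their signs are independent and symmetric, so both signs occur with probability $1-2^{-k}$. In that event, these errors include the smallest and the largest 'good' error, and $m_n\ge a_{k+1}$. If also $a_{k+1}-a_{k+2}>2|\hat\mu|$, then (A.2) shows that every rejected 'good' error exceeds $a_{k+2}$ in absolute value, so it is one of these $k+1$.

In particular, $s\le k+1<h$, and $|\hat\delta-\delta_n|=s$ by (A.1). A window shifted by fewer than $h$ ranks still contains the smallest or the largest 'good' observation. Thus, at least one of the $k+1$ errors is selected, and $|\hat\delta-\delta_n|\le k$. We have shown this on an event of probability at least $1-2^{-k}-\mathrm o(1)$. $\square$
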